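\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumptionA}{A1}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\newcommand{\1}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Poisson's Equation for Stochastically Monotone Markov Chains: A Sharp Entropy Condition on the Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Glynn and Infanger solved Poisson's equation for stochastically monotone Markov chains that are contractive on average, assuming that the reward is monotone and Lipschitz. We determine how far the conditions on the reward can be relaxed if the solution is to remain bounded, for monotone chains on $[0,1]$ that satisfy the Dubins--Freedman splitting condition. Fix a bounded reward $r$ and an atomless distribution $\pi$ of full support. Each level set of $r$ cuts the state space into intervals. Let $H$ be the Shannon entropy of this partition under $\pi$, integrated over the levels. We show that every such chain with stationary distribution $\pi$ has a bounded solution, valid at every state, if and only if $H<\infty$. For rewards with values in $[0,1]$ and one-step splitting probability $\lambda$, the worst-case oscillation of the bias is $(1+o(1))H/(2\lambda)$ as $H\to\infty$. The lower bound holds for each individual reward. When $\pi$ is uniform, the chains that prove it are contractive on average.
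\end{abstract}

\section{Introduction}

Storage models and other recursions driven by discrete noise often fail to be Harris recurrent, and their analysis then rests on order or on contraction. Let $X=(X_n:n\geq0)$ be a Markov chain on $S=[0,1]$ with transition kernel $P$, and write $P_x$ and $E_x$ for probability and expectation given $X_0=x$. The chain is \emph{stochastically monotone} if its conditional quantiles
\[
F^{-1}(x,u)=\inf\{z\in S:P_x(X_1\leq z)\geq u\},\qquad 0<u<1,
\]
are non-decreasing in $x$. It is \emph{contractive on average} if, for some $\rho<1$,
\begin{equation}
\int_0^1|F^{-1}(x,u)-F^{-1}(y,u)|^2\,du\leq\rho|x-y|^2,\qquad x,y\in S.\label{eq:contr}
\end{equation}

Given a stationary distribution $\pi$ and a reward $r$, put $r_c=r-\pi r$. Rewards in this paper are always bounded Borel functions. A \emph{solution of Poisson's equation} is a Borel function $g$ such that
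\begin{equation}
Pg(x)-g(x)=-r_c(x)\qquad\text{for every }x\in S.\label{eq:poisson}
\end{equation}
The natural candidate is the \emph{bias}
\begin{equation}
g(x)=\sum_{j=0}^\infty E_xr_c(X_j).\label{eq:bias}
\end{equation}
Its oscillation $\osc g=\sup g-\inf g$ is the largest long-run advantage that one initial state can have over another. A bounded solution also expresses $\sum_{j<n}r_c(X_j)$ as a martingale with bounded increments plus a bounded remainder, which is the usual route to limit theorems and concentration inequalities.

\citet{GI} give several conditions under which a stochastically monotone chain with a non-decreasing reward has a non-decreasing solution. Their Theorem 4, which does not need Harris recurrence, assumes \eqref{eq:contr} and a non-decreasing Lipschitz reward. Other work on such chains makes similar demands on $r$. \citet{BL} treat differences of monotone functions under the splitting condition of \citet{DF}. \citet{MS} treat Lipschitz functions for monotone random maps, and \citet{Hof} does so for Wasserstein contractive chains. For Harris chains, by contrast, only the size of $r$ enters the bounds; see \citet{GLL}. It is therefore natural to ask which property of the reward is really needed in the monotone setting.

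The answer is an entropy. Let $\pi$ be atomless, and take logarithms to base 2. The \emph{runs} of a Borel set $A\subseteq S$ are the maximal open subintervals of $(0,1)$ on which $\1_A$ is constant. Put
\[
H_\pi(A)=\sum_{\text{runs }R}\pi(R)\log\frac1{\pi(R)}
\]
if the runs have total mass one, and $H_\pi(A)=\infty$ otherwise. For a reward $r$, put
\begin{equation}
H_\pi(r)=\int_{-\infty}^\infty H_\pi(\{r>t\})\,dt.\label{eq:H}
\end{equation}
The level sets of a monotone reward have at most two runs, so that $H_\pi(r)\leq\osc r$ in that case.

Suppose that $\pi$ also has full support and that $0<\lambda\leq1/2$. Consider the stochastically monotone chains with stationary distribution $\pi$ that split in one step with probability $\lambda$ (A1 below, with $m=1$). We prove that if $H_\pi(r)<\infty$, then for each $\varepsilon\in(0,1)$ their biases satisfy
\begin{equation}
\frac{(1-\varepsilon)H_\pi(r)-C_\varepsilon\osc r}{2\lambda}\ \leq\ \sup_X\,\osc g\ \leq\ \frac{H_\pi(r)+5\osc r}{2\lambda},\label{eq:main}
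\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$. If $H_\pi(r)=\infty$, then one of these chains has no bounded solution at all.

The lower bound is the main result. It applies to each pair $(r,\pi)$, and it is realized by a difference $g(x)-g(y)$ with $x<y$. So it also measures how badly the monotonicity conclusion of \citet{GI} can fail for a given non-monotone reward. When $\pi$ is uniform, the chain we construct satisfies \eqref{eq:contr}. For that stationary distribution, finite entropy is thus the exact limit to which the conditions on the reward in their Theorem 4 can be weakened while a bounded solution is retained.

The functional \eqref{eq:H} is known in analysis. For Lebesgue measure, $H_\pi(A)<\infty$ is the Beurling--Carleson condition on the boundary of $A$ \citep{Car}. For continuous functions, \eqref{eq:H} is essentially the entropy norm of \citet{Kor}, who used it in a convergence test for Fourier series. \citet{Dab} represented that norm as a mean oscillation over random intervals. Our upper bound combines backward iteration \citep{PW,DiF} with an extension of the entropy bound of \citet{HH} for the interval algorithm. We know of no earlier connection between \eqref{eq:H} and Poisson's equation.

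The lower bound is proved by a change of scale adapted to $r$, followed by a correction of the dynamics that restores $\pi$ exactly. Section \ref{sec2} gives the precise statements and their proofs.

\section{The Entropy Results}\label{sec2}

We begin with the upper bound, whose proof is short, and then turn to the construction that matches it. Write $\osc(r;J)$ for the oscillation of $r$ on a set $J$, so that
\begin{equation}
\osc(r;J)=\int_{-\infty}^\infty\1\{\1_{\{r>t\}}\text{ is not constant on }J\}\,dt.\label{eq:layer}
\end{equation}
Let $\ell(t,z)$ be the mass of the run of $\{r>t\}$ that contains $z$, with $\ell(t,z)=0$ if there is no such run. It is the supremum of $\pi(J)$ over the open intervals $J\ni z$ with rational endpoints on which $\1_{\{r>t\}}$ is constant. Hence $\ell$ is jointly measurable, \eqref{eq:H} is well defined, and
\begin{equation}
H_\pi(r)=\int_{-\infty}^\infty\int_S\log\frac1{\ell(t,z)}\,\pi(dz)\,dt.\label{eq:ell}
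\end{equation}

Our stability hypothesis is the splitting condition of \citet{DF}.

\begin{assumptionA}
There exist an integer $m\geq1$, a number $\lambda\in(0,1/2]$, and a point $c\in S$ such that $P_x(X_m\leq c)\geq\lambda$ and $P_x(X_m\geq c)\geq\lambda$ for all $x\in S$.
\end{assumptionA}

For a stochastically monotone chain on $S$, A1 is equivalent to global stability in the Kolmogorov metric; see Theorem 3 of \citet{KMS}.

Suppose that $X$ is stochastically monotone, satisfies A1, and has an atomless stationary distribution $\pi$. Take $U_1,U_2,\ldots$ iid and uniform on $(0,1)$, and define
\begin{gather*}
\kappa_n(x)=\inf\{z\in S:P_x(X_m\leq z)\geq U_n\},\\
\Psi_n=\kappa_1\circ\cdots\circ\kappa_n,\qquad J_n=[\Psi_n(0),\Psi_n(1)],
\end{gather*}
with $\Psi_0$ the identity. These maps are non-decreasing, so the intervals $J_n$ are nested. If $Y$ has distribution $\mu$ and is independent of the $U_i$'s, then $\Psi_n(Y)$ lies in $J_n$ and has distribution $\mu P^{mn}$.

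\begin{proposition}\label{prop:time}
In this setting, let $T(A)$ be the first $n\geq0$ for which $\1_A$ is constant on $J_n$. Then $ET(A)\leq(H_\pi(A)+5)/(2\lambda)$.
\end{proposition}

\begin{proof}
Assume that $H_\pi(A)<\infty$. Let $\nu_n$ count the $i\leq n$ for which $U_i\leq\lambda$ or $U_i>1-\lambda$, and put $W_n=2^{\nu_n}\pi(J_n)$. By A1, $J_{n+1}\subseteq[\Psi_n(0),\Psi_n(c)]$ when $U_{n+1}\leq\lambda$, and $J_{n+1}\subseteq[\Psi_n(c),\Psi_n(1)]$ when $U_{n+1}>1-\lambda$. The masses of these two intervals add up to $\pi(J_n)$, because $\pi$ has no atoms. Hence
\[
E[W_{n+1}\mid U_1,\ldots,U_n]\leq2^{\nu_n}\bigl(2\lambda\pi(J_n)+(1-2\lambda)\pi(J_n)\bigr)=W_n.
\]
Thus $(W_n)$ is a non-negative supermartingale with $W_0=1$. Its supremum $W^*$ satisfies $P(W^*>s)\leq1/s$, so $E\log W^*\leq\log e$. Since $\nu_n\to\infty$, we also get $\pi(J_n)\to0$ a.s.

Let $\Phi$ be the distribution function of $\pi$. The nested intervals $\Phi(J_n)$ have lengths $\pi(J_n)$, so they shrink to a point $V$. If $Y$ has distribution $\pi$, then $\Phi(\Psi_n(Y))$ is uniform and converges to $V$. Hence $V$ is uniform.

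As $(a,b)$ ranges over the runs of $A$, the intervals $(\Phi(a),\Phi(b))$ are disjoint and have total length one. Let $\zeta$ be the distance from $V$ to the nearer endpoint of the interval that contains it. Given that this interval has length $l$, $\zeta$ is uniform on $(0,l/2)$. Therefore
\[
E\log(1/\zeta)=H_\pi(A)+1+\log e.
\]
If $\pi(J_n)<\zeta$, then $J_n$ lies inside a run. So $T=T(A)$ is finite a.s., and $\zeta\leq\pi(J_n)\leq W^*2^{-\nu_n}$ for $n<T$. It follows that $\nu_T\leq1+\log(W^*/\zeta)$. Since $T$ is a stopping time, Wald's identity gives
\[
2\lambda ET=E\nu_T\leq H_\pi(A)+2+2\log e\leq H_\pi(A)+5.\qedhere
\]
\end{proof}

Let $\mathcal B=\bigcup_{x<y}[r(y),r(x))$. This is the set of levels $t$ at which $\1_{\{r>t\}}$ fails to be non-decreasing, and it is empty when $r$ is non-decreasing.

\begin{theorem}\label{thm:upper}
Suppose that $X$ is stochastically monotone, satisfies A1, and has an atomless stationary distribution $\pi$. If $H_\pi(r)<\infty$, then $\sum_j\sup_x|E_xr_c(X_j)|<\infty$, and the bias \eqref{eq:bias} is a bounded solution of \eqref{eq:poisson} with
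\[
\osc g\leq\frac m{2\lambda}\bigl(H_\pi(r)+5\osc r\bigr).
\]
Furthermore, for $x\leq y$,
\[
g(x)-g(y)\leq\frac m{2\lambda}\int_{\mathcal B}\bigl(H_\pi(\{r>t\})+5\bigr)\,dt.
\]
\end{theorem}

\begin{proof}
Put $T_t=T(\{r>t\})$, which is zero unless $\inf r\leq t\leq\sup r$. By \eqref{eq:layer} and Proposition \ref{prop:time},
\[
\sum_{n=0}^\infty E\osc(r;J_n)=\int ET_t\,dt\leq\frac{H_\pi(r)+5\osc r}{2\lambda}.
\]
Fix $0\leq j<m$ and $x\leq y$. Take $Y\leq Y'$ with distributions $P^j(x,\cdot)$ and $P^j(y,\cdot)$, and $Y''$ with distribution $\pi$, all independent of the $U_i$'s. Their images under $\Psi_n$ lie in $J_n$. Hence both $|E_xr_c(X_{mn+j})|$ and $|E_xr(X_{mn+j})-E_yr(X_{mn+j})|$ are at most $E\osc(r;J_n)$. Summing over $n$ and $j$ proves the convergence and the first bound. Applying $P$ term by term shows that $g$ solves \eqref{eq:poisson}.

Finally, each $t\in[r(\Psi_n(Y')),r(\Psi_n(Y)))$ belongs to $\mathcal B$ and has $T_t>n$. So
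\[
r(\Psi_n(Y))-r(\Psi_n(Y'))\leq\int_{\mathcal B}\1\{T_t>n\}\,dt,
\]
and the second bound follows by taking expectations and summing.
\end{proof}

A simple example suggests that the entropy term is needed. Let $X_{n+1}=(X_n+\xi_{n+1})/2$, where the $\xi_n$'s are iid fair bits. Then $\pi$ is uniform, $m=1$, and $\lambda=1/2$. If $r(x)$ is the $k$th binary digit of $x$, then $H_\pi(r)=k$. For $x<1$, the bias is the sum of the first $k$ digits minus $k/2$, so $\osc g\geq k$. This reward is perfectly aligned with the dynamics. Our main theorem says that for any reward one can find dynamics that are almost as well aligned with it.

\begin{theorem}\label{thm:lower}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $\pi$ be an atomless distribution with support $S$, let $r$ be a bounded Borel function, and let $\lambda\in(0,1/2]$. Then there is a stochastically monotone Feller chain with stationary distribution $\pi$, satisfying A1 with $m=1$ and this $\lambda$, such that:
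\begin{enumerate}[label=\alph*)]
\item if $H_\pi(r)=\infty$, then \eqref{eq:poisson} has no bounded solution;
\item if $H_\pi(r)<\infty$, then there are states $x<y$ at which the bias satisfies
\[
g(x)-g(y)\geq\frac{(1-\varepsilon)H_\pi(r)-C_\varepsilon\osc r}{2\lambda};
\]
\item if $\pi$ is uniform, then \eqref{eq:contr} holds with $\rho=1-\lambda$.
\end{enumerate}
\end{theorem}

The proof starts from the chain in the example. We first find a homeomorphism $h$ that tends to carry the states reachable from $1/4$ to places where $r$ is high, and those reachable from $3/4$ to places where $r$ is low. Conjugating by $h$ disturbs the stationary distribution. We restore it by adding rare transitions that respect the dyadic structure. A telescoping sum then shows that these transitions cost little.

We write $H(r)$ for $H_\pi(r)$ when $\pi$ is uniform. A \emph{cell of order $k$} is an interval $[i2^{-k},(i+1)2^{-k}]\subseteq S$, and $\mathcal D_k$ is the set of these cells. For a cell $I$ with left endpoint $a$ and length $|I|$, put
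\[
D_If=f(a+|I|/4)-f(a+3|I|/4).
\]
For a bounded function $f$, define the mean oscillation
\[
\omega(f;\delta)=\int_0^1\osc\bigl(f;(z-\delta,z+\delta)\cap S\bigr)\,dz,
\]
which is non-decreasing in $\delta$. It is related to the entropy by
\begin{equation}
H(r)\leq\sum_{k=0}^\infty\omega(r;2^{-k}).\label{eq:Homega}
\end{equation}
Indeed, the interval $(z-2^{-k},z+2^{-k})\cap(0,1)$ has length at least $2^{-k}$. So $\1_{\{r>t\}}$ is not constant on it when $2^{-k}>\ell(t,z)$, and this happens for at least $\log(1/\ell(t,z))$ values of $k\geq0$. Now apply \eqref{eq:layer} and \eqref{eq:ell}.

The first step handles a finite range of scales.

\begin{proposition}\label{prop:cell}
Let $f:S\to[0,1]$, let $q\geq3$ be an integer, and put $\delta=2^{-q^2-q}$. There is an increasing homeomorphism $\varphi$ of $S$, affine on each cell of order $q^2$, such that $|\varphi'-1|\leq3\cdot2^{-q}$ and
\[
\sum_{j=2q}^{q^2-2}\ \sum_{I\in\mathcal D_j}|\varphi(I)|\,D_I(f\circ\varphi)\geq(q^2-2q-1)\bigl(\omega(f;\delta)-11\cdot2^{-q}\bigr).
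\]
\end{proposition}

\begin{proof}
Let $\overline f(z)$ and $\underline f(z)$ be the supremum and infimum of $f$ on $(z-\delta,z+\delta)\cap S$. These functions are semicontinuous, and $\omega(f;\delta)=\int(\overline f-\underline f)$. Let $\theta$ be uniform on $[0,4^{-q}]$, and put
\[
\varphi_\theta(z)=z+\theta\min\{1,\,2^qz,\,2^q(1-z)\}.
\]
This map fixes $0$ and $1$, its slopes are within $2^{-q}$ of one, and it translates $[2^{-q},1-2^{-q}]$ by $\theta$.

Fix $j\geq2q$ and $a\in\{1/4,3/4\}$. Let $Y$ be uniform on
\[
G_{j,a}=\{(i+a)2^{-j}:0\leq i<2^j\}
\]
and independent of $\theta$. For $u\in[2\cdot2^{-q},1-2^{-q}]$, the window $(u-4^{-q},u]$ lies in the translated region and contains exactly $2^{j-2q}$ points of $G_{j,a}$. Each of them contributes $2^{-j}4^q$ to the density of $\varphi_\theta(Y)$ at $u$. So the distribution of $\varphi_\theta(Y)$ dominates Lebesgue measure on an interval of length $1-3\cdot2^{-q}$, and
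\[
E\psi(\varphi_\theta(Y))\geq\int_0^1\psi(u)\,du-3\cdot2^{-q}
\]
for every Borel $\psi:S\to[0,1]$. Apply this to $\psi=\overline f$ with $a=1/4$ and to $\psi=1-\underline f$ with $a=3/4$, and sum over $j$. We find a value of $\theta$ for which
\begin{multline}
\sum_{j=2q}^{q^2-2}2^{-j}\Bigl(\sum_{z\in G_{j,1/4}}\overline f(\varphi_\theta(z))-\sum_{z\in G_{j,3/4}}\underline f(\varphi_\theta(z))\Bigr)\\
\geq(q^2-2q-1)\bigl(\omega(f;\delta)-6\cdot2^{-q}\bigr).\label{eq:theta}
\end{multline}

The sets $G_{j,a}$ in \eqref{eq:theta} are pairwise disjoint and consist of multiples of $2^{-q^2}$. For each $z$ in one of them, choose $\varphi(z)\in S$ within $\delta$ of $\varphi_\theta(z)$, so that
\begin{align*}
f(\varphi(z))&\geq\overline f(\varphi_\theta(z))-2^{-q}\quad\text{if }a=1/4,\\
f(\varphi(z))&\leq\underline f(\varphi_\theta(z))+2^{-q}\quad\text{if }a=3/4.
\end{align*}
At the other multiples of $2^{-q^2}$ put $\varphi=\varphi_\theta$, and interpolate linearly. The slopes of $\varphi$ differ from one by at most $2^{-q}+2\delta2^{q^2}=3\cdot2^{-q}<1$, so $\varphi$ is an increasing homeomorphism. For each $j$, replacing $\overline f\circ\varphi_\theta$ and $\underline f\circ\varphi_\theta$ by $f\circ\varphi$ in \eqref{eq:theta} costs at most $2\cdot2^{-q}$. Replacing the weights $2^{-j}$ by $|\varphi(I)|$ then costs at most $3\cdot2^{-q}$.
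\end{proof}

We next repeat this construction at finer and finer scales. The accumulated distortion is measured as follows. For an integrable $f$, let $\Delta_kf$ be its average over cells of order $k+1$ minus its average over cells of order $k$. Thus $\Delta_kf=\sum_{I\in\mathcal D_k}c_I\chi_I$, where the Haar function $\chi_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. When $\int f=0$, put
\[
\|f\|_*=\sum_{k=0}^\infty(k+1)\|\Delta_kf\|_\infty,
\]
where $\|\cdot\|_\infty$ is the essential supremum. We have $\|\Delta_kf\|_\infty\leq\|f\|_\infty\leq\|f\|_*$. If $f$ has mean zero on each cell of order $a$ and is constant on each cell of order $b>a$, then
\begin{equation}
\|f\|_*\leq\|f\|_\infty\sum_{k=a}^{b-1}(k+1).\label{eq:band}
\end{equation}

\begin{proposition}\label{prop:h}
Let $r:S\to[0,1]$ be Borel and let $\eta\in(0,1)$. There is an absolutely continuous increasing homeomorphism $h$ of $S$, with $h(1/2)=1/2$ and $\|h'-1\|_*\leq\eta$, such that the numbers
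\[
\Lambda_n=\sum_{I\in\mathcal D_n}|h(I)|\,D_I(r\circ h)
\]
satisfy
\[
\limsup_{N\to\infty}\sum_{n=0}^{N-1}\Lambda_n\geq(1-\eta)H(r)-C(\eta).
\]
Here $C(\eta)<\infty$ depends only on $\eta$, and $H(r)=\infty$ is allowed.
\end{proposition}

\begin{proof}
Choose an integer $p\geq3$, depending only on $\eta$, so large that
\[
\prod_{q\geq p}(1-3\cdot2^{-q})>\frac12,\qquad\prod_{q\geq p}(1+3\cdot2^{-q})<2,\qquad6\sum_{q\geq p}q^52^{-q}\leq\eta,
\]
and that, for $q\geq p$,
\begin{equation}
\frac{q^2-2q-1}{(q+2)^2}\geq1-\frac\eta2,\qquad\frac{2q+1}{(q-1)^2}\leq\frac\eta2.\label{eq:p}
\end{equation}
Put $N_p=1$ and $N_{q+1}=N_q+q^2$, so that $N_{q+1}\leq q^3$. For a compact interval $J$, let $a_J$ be the increasing affine map of $S$ onto $J$.

Let $h_p$ be the identity. Suppose that $h_q$ has been defined and is affine on each cell $I$ of order $N_q$. For such a cell, put $J=h_q(I)$, let $\varphi_J$ be the map that Proposition \ref{prop:cell} provides for $f=r\circ a_J$, and set
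\[
h_{q+1}=a_J\circ\varphi_J\circ a_I^{-1}\qquad\text{on }I.
\]
This step multiplies slopes by factors within $3\cdot2^{-q}$ of one, so all slopes stay in a fixed compact subset of $(1/2,2)$. The function $h_{q+1}'-h_q'$ is bounded by $6\cdot2^{-q}$, has mean zero on cells of order $N_q$, and is constant on cells of order $N_{q+1}$. By \eqref{eq:band}, $\|h_{q+1}'-h_q'\|_*\leq6q^52^{-q}$. Hence $h_q$ converges to an absolutely continuous homeomorphism $h$ with $1/2<h'<2$ and $\|h'-1\|_*\leq\eta$. Also, $h=h_q$ at all multiples of $2^{-N_q}$. In particular, $h(1/2)=1/2$.

Write $\omega_k=\omega(r;2^{-k})$, a non-increasing sequence in $[0,1]$. We estimate the sum of $\Lambda_n$ over $n=N_q+j$ with $0\leq j<q^2$. If $2q\leq j\leq q^2-2$, then $\Lambda_n$ involves $h$ only at multiples of $2^{-N_{q+1}}$, and so
\[
\Lambda_n=\sum_J|J|\sum_{I\in\mathcal D_j}|\varphi_J(I)|\,D_I(r\circ a_J\circ\varphi_J).
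\]
Here $J$ ranges over the images under $h_q$ of the cells of order $N_q$. Let $\delta=2^{-q^2-q}$, and note that $\delta|J|\geq2^{-N_{q+1}-q-1}\geq2^{-N_{q+2}}$. Discarding from each $J$ the points within $\delta|J|$ of its endpoints, we get
\begin{align*}
\sum_J|J|\,\omega(r\circ a_J;\delta)&=\sum_J\int_J\osc\bigl(r;(z-\delta|J|,z+\delta|J|)\cap J\bigr)\,dz\\
&\geq\omega_{N_{q+2}}-2\delta.
\end{align*}
By Proposition \ref{prop:cell}, these values of $j$ contribute at least $(q^2-2q-1)\omega_{N_{q+2}}-12q^22^{-q}$.

For the other $2q+1$ values of $j$, we use $|h(I)|<2^{1-n}$ to obtain
\[
|\Lambda_n|\leq\sum_{I\in\mathcal D_n}|h(I)|\osc(r;h(I))\leq\omega_{n-1}\leq\omega_{N_q-1}.
\]
Put $\Omega_q=\sum_{N_q\leq k<N_{q+1}}\omega_k$. Since $(\omega_k)$ is non-increasing, $\omega_{N_{q+2}}\geq\Omega_{q+2}/(q+2)^2$ and, for $q>p$, $\omega_{N_q-1}\leq\Omega_{q-1}/(q-1)^2$. So \eqref{eq:p} gives, for $q>p$,
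\[
\sum_{n=N_q}^{N_{q+1}-1}\Lambda_n\geq\Bigl(1-\frac\eta2\Bigr)\Omega_{q+2}-\frac\eta2\,\Omega_{q-1}-12q^22^{-q}.
\]
Sum this over $p<q\leq Q$, and use $|\Lambda_n|\leq1$ and $\omega_k\leq1$ for the initial terms, whose number depends only on $p$. The result is
\[
\sum_{n<N_{Q+1}}\Lambda_n\geq(1-\eta)\sum_{k<N_{Q+3}}\omega_k-C(\eta).
\]
Letting $Q\to\infty$ and applying \eqref{eq:Homega} completes the proof.
\end{proof}

The map $h$ carries the density $h'$ to the uniform density. We therefore need a monotone chain that is close to the halving recursion and has stationary density exactly $h'$.

Let $\alpha_1$ and $\alpha_2$ be the homeomorphisms of $S$ that are affine on each quarter of $S$ and send $(0,\frac14,\frac12,\frac34,1)$ to
\[
(0,\tfrac18,\tfrac14,\tfrac12,1)\qquad\text{and}\qquad(0,\tfrac14,\tfrac38,\tfrac12,1),
\]
respectively. Their \emph{reflections} are the maps $z\mapsto1-\alpha_i(1-z)$. A \emph{move of order $k$} is a homeomorphism that maps each cell of order $k$ onto itself, acting there as the identity or as a rescaled copy of one of these four maps. (Moves are elements of Thompson's group $F$; see \citet{CFP}. We use no facts about that group.) Each of the four maps sends each quarter onto a cell, with slope $1/2$, $1$, or $2$. Consequently:
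\begin{equation}
\parbox{0.8\textwidth}{a move of order $k$ maps each cell of order $n\geq k+2$ affinely onto a cell of order $n-1$, $n$, or $n+1$.}\label{eq:move}
\end{equation}

\begin{proposition}\label{prop:moves}
Let $w$ be a probability density on $S$ with $\int_0^{1/2}w=1/2$ and $\|w-1\|_*\leq\eta\leq1/144$. There is a random pair $(K,\Gamma)$ with the following properties:
\begin{enumerate}[label=\alph*)]
\item either $K=-1$ and $\Gamma$ is the identity, or $K\geq1$ and $\Gamma$ is a move of order $K$;
\item $E(K+1)\leq12\eta$, and hence $P(K\geq1)\leq6\eta$;
\item if $Z$ has density $w$, $\xi$ is a fair bit, and $Z,\xi,\Gamma$ are independent, then $\Gamma((Z+\xi)/2)$ has density $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a move $\gamma$, let $\gamma_*u=(u/\gamma')\circ\gamma^{-1}$ be the image of a signed density $u$. We first show that if $\gamma$ has order $k$ and $\int u=0$, then
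\begin{equation}
\|\gamma_*u-u\|_*\leq18(k+1)\|u\|_*.\label{eq:push}
\end{equation}
It suffices to treat the case $u=\Delta_ju$. Put $M=\|u\|_\infty$, so that $\|u\|_*=(j+1)M$. Suppose that $j\geq k+2$. By \eqref{eq:move}, $\gamma_*u$ is a combination of Haar functions of non-overlapping cells of orders $j-1$, $j$, and $j+1$, with coefficients bounded by $2M$. So the left side of \eqref{eq:push} is at most $7(j+1)M$. Suppose instead that $j\leq k+1$. Then $\gamma_*u-u$ is bounded by $3M$, has mean zero on cells of order $k$, and is constant on cells of order $k+3$. By \eqref{eq:band}, the left side is at most $9(k+2)M$. In both cases \eqref{eq:push} follows.

For a non-negative measure $\mu$ on the countable set of pairs $(k,\gamma)$, where $k\geq1$ and $\gamma$ is a move of order $k$, put
\[
|\mu|=\sum_{k,\gamma}(k+1)\mu(k,\gamma),\qquad L_\mu u=\sum_{k,\gamma}\mu(k,\gamma)(\gamma_*u-u).
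\]
We claim that if $f$ has mean zero on each half of $S$ and $\|f\|_*<\infty$, then there is such a measure $\mu[f]$ with
\begin{equation}
L_{\mu[f]}1=f,\qquad|\mu[f]|=2\|f\|_*.\label{eq:mu}
\end{equation}
On the four quarters of $S$, $(\alpha_1)_*1$ takes the values $(2,1,\frac12,\frac12)$ and $(\alpha_2)_*1$ takes the values $(1,2,\frac12,\frac12)$. Their average is $1+\chi_S/2$, and the reflections give $1-\chi_S/2$. Write $\Delta_kf=\sum_Ic_I\chi_I$ and $M_k=\max_I|c_I|$, noting that $M_0=0$. For each $k$ with $M_k>0$, form a random move $\gamma$ of order $k$ by treating the cells independently. On the cell $I$, with probability $|c_I|/M_k$, use a copy of $\alpha_1$ or $\alpha_2$, chosen by a fair coin and reflected if $c_I<0$. Otherwise use the identity. Then $E\gamma_*1-1=\Delta_kf/(2M_k)$. Taking $\mu[f](k,\cdot)$ to be $2M_k$ times the distribution of $\gamma$ proves \eqref{eq:mu}.

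The density of $(Z+\xi)/2$ is $v(z)=w(2z\bmod1)$. Since $\Delta_0v=0$ and $\|\Delta_{k+1}v\|_\infty=\|\Delta_kw\|_\infty$, we have $\|v-1\|_*\leq2\eta$. Define
\[
f_0=w-v,\qquad f_{i+1}=-L_{\mu[f_i]}(v-1).
\]
Each $f_i$ has mean zero on each half of $S$, because $f_0$ does and moves of positive order preserve the halves. We have $\|f_0\|_*\leq3\eta$, and \eqref{eq:push} and \eqref{eq:mu} give
\[
\|f_{i+1}\|_*\leq18\cdot2\eta\cdot2\|f_i\|_*\leq\tfrac12\|f_i\|_*.
\]
So $\mu=\sum_i\mu[f_i]$ satisfies $|\mu|\leq12\eta<1$ and
\[
L_\mu v=\sum_{i=0}^\infty(f_i-f_{i+1})=w-v.
\]
Let $(K,\Gamma)=(k,\gamma)$ with probability $\mu(k,\gamma)$. With the remaining probability, let $K=-1$ and let $\Gamma$ be the identity. Then $E(K+1)=|\mu|$, and $\Gamma((Z+\xi)/2)$ has density $v+L_\mu v=w$.
\end{proof}

We can now assemble the chain.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The distribution function $\Phi$ of $\pi$ is an increasing homeomorphism of $S$, and $H_\pi(r)=H(r\circ\Phi^{-1})$. After conjugating by $\Phi$, we may assume that $\pi$ is uniform. For constant $r$, b) is trivial and the chain built below for $r=0$ will do. Otherwise we rescale $r$ so that $\inf r=0$ and $\sup r=1$. We first treat $\lambda=1/2$.

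Put $\eta=\varepsilon/144$. Take $h$ from Proposition \ref{prop:h}, and take $(K,\Gamma)$ from Proposition \ref{prop:moves} with $w=h'$. With $\xi$ an independent fair bit, let
\[
\kappa(z)=\Gamma\bigl((z+\xi)/2\bigr).
\]
Let $X$ be the chain obtained by iterating iid copies of $h\circ\kappa\circ h^{-1}$. These maps are increasing and continuous, so $X$ is stochastically monotone and Feller. Since $\kappa$ preserves the density $h'$, the uniform distribution is stationary for $X$. Both $\Gamma$ and $h$ fix $1/2$, so A1 holds with $m=1$ and $c=\lambda=1/2$.

The Lipschitz constant of $\kappa$ is $1/2$ when $K=-1$ and is at most one otherwise. Since $|h'-1|\leq\eta$,
\begin{align}
E|h(\kappa(h^{-1}(x)))-h(\kappa(h^{-1}(y)))|^2&\leq\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2\Bigl(\frac14+6\eta\Bigr)|x-y|^2\nonumber\\
&\leq\tfrac12|x-y|^2.\label{eq:half}
\end{align}
Among all couplings of two distributions on the line, the quantile coupling minimizes the mean squared difference \citep[Theorem 2.18]{Vil}. Hence c) holds.

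Now let $g$ be any bounded solution of \eqref{eq:poisson}, and put $G=g\circ h$. Then
\begin{equation}
G(z)-EG(\kappa(z))=r(h(z))-\pi r\qquad\text{for every }z\in S.\label{eq:G}
\end{equation}
Let $Z$ have density $h'$ and be independent of $(K,\Gamma,\xi)$. Then $Z'=\kappa(Z)$ has the same density. Almost surely neither is a dyadic rational, so each lies in a unique cell of order $n$, denoted by $I_n(Z)$ and $I_n(Z')$. Put $d_n=D_{I_n(Z')}G$, and note that $|d_n|\leq\osc g$. Since $P(I_n(Z)=I)=|h(I)|$ and $D_I$ annihilates constants, \eqref{eq:G} yields
\begin{equation}
\Lambda_n=E\bigl[D_{I_n(Z)}G-D_{I_n(Z)}(G\circ\kappa)\bigr]=E\bigl[d_n-D_{I_n(Z)}(G\circ\kappa)\bigr].\label{eq:Lam}
\end{equation}

Define $\sigma\in\{0,1,2\}$ by $\kappa'(Z)=2^{-\sigma}$. If $n\geq K+1$, then \eqref{eq:move} shows that $\kappa$ maps $I_n(Z)$ affinely onto $I_{n+\sigma}(Z')$, and therefore
\[
D_{I_n(Z)}(G\circ\kappa)=d_{n+\sigma}.
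\]
For each of the other $K+1$ values of $n\geq0$, the two sides differ by at most $2\osc g$. Because $\sigma$ does not depend on $n$, summing \eqref{eq:Lam} produces a telescoping sum:
\[
\sum_{n<N}\Lambda_n\leq E\Bigl[\sum_{n<\sigma}d_n-\sum_{n<\sigma}d_{N+n}\Bigr]+24\eta\osc g.
\]
Put $x=h(1/4)$ and $y=h(3/4)$, so that $x<y$ and $d_0=g(x)-g(y)$. The sum $\sum_{n<\sigma}d_n$ equals $d_0$ when $\sigma=1$, and otherwise differs from $d_0$ by at most $\osc g$. Since $P(\sigma\neq1)\leq6\eta$,
\begin{equation}
\sum_{n<N}\Lambda_n\leq g(x)-g(y)+30\eta\osc g+E\bigl(|d_N|+|d_{N+1}|\bigr).\label{eq:cert}
\end{equation}
The right side is bounded in $N$. If $H(r)=\infty$, this contradicts Proposition \ref{prop:h}, which proves a).

Suppose next that $H(r)<\infty$, and let $g$ be the bias. By Theorem \ref{thm:upper}, it is a bounded solution and $\osc g\leq H(r)+5$. We check that $g$ is continuous at almost every point. By \eqref{eq:ell}, almost every $z$ lies in a run of $\{r>t\}$ for almost every $t$. Choosing such levels just above and just below $r(z)$ shows that $r$ is continuous at $z$. The chain uses countably many maps, each of them bi-Lipschitz, so $P$ preserves the class of bounded functions that are continuous almost everywhere. This class is closed under uniform limits, so it contains $g$.

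It follows that $G$ is a.s.\ continuous at $Z'$, so $d_N\to0$ a.s. By bounded convergence, the last term of \eqref{eq:cert} tends to zero. Proposition \ref{prop:h} now gives
\[
g(x)-g(y)\geq(1-31\eta)H(r)-C(\eta)-150\eta,
\]
which proves b).

For general $\lambda$, use the kernel $P_\lambda(x,\cdot)=(1-2\lambda)\delta_x+2\lambda P(x,\cdot)$. It is stochastically monotone and Feller, preserves the uniform distribution, and satisfies A1 with $m=1$ and the given $\lambda$. By \eqref{eq:half} and the optimality of the quantile coupling, it satisfies \eqref{eq:contr} with $\rho=1-2\lambda+\lambda$. A bounded function $g$ solves \eqref{eq:poisson} for $P$ exactly when $g/(2\lambda)$ solves it for $P_\lambda$, so a) carries over. When $H(r)<\infty$, absolute convergence gives
\begin{align*}
\sum_{n=0}^\infty P_\lambda^nr_c&=\sum_{k=0}^\infty P^kr_c\sum_{n=k}^\infty\binom nk(2\lambda)^k(1-2\lambda)^{n-k}=\frac1{2\lambda}\sum_{k=0}^\infty P^kr_c,
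\end{align*}
so b) carries over as well.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give \eqref{eq:main}. They also identify the admissible rewards.

\begin{theorem}\label{thm:iff}
Let $\pi$ be an atomless distribution with support $S$, and let $r$ be a bounded Borel function. The following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $H_\pi(r)<\infty$;
\item equation \eqref{eq:poisson} has a bounded solution for every stochastically monotone chain that satisfies A1 and has stationary distribution $\pi$.
\end{enumerate}
If $\pi$ is uniform, they are also equivalent to:
\begin{enumerate}[label=\alph*),start=3]
\item equation \eqref{eq:poisson} has a bounded solution for every stochastically monotone chain that is contractive on average and has stationary distribution $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:upper} shows that a) implies b). Theorem \ref{thm:lower} shows that each of b) and c) implies a). It remains to verify that the chains in c) satisfy A1. Run three copies of such a chain under the quantile coupling, started from $0$, from $1$, and from $\pi$. The stationary copy stays between the other two, whose mean squared difference at time $n$ is at most $\rho^n$. Hence $P^n(0,\cdot)$ and $P^n(1,\cdot)$ converge weakly to the uniform distribution. By monotonicity, A1 holds with $c=1/2$, $\lambda=1/4$, and $m$ large.
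\end{proof}

We close with two examples, taking $\pi$ uniform. By \eqref{eq:Homega}, every H\"older continuous reward has finite entropy, but the condition also admits rewards with infinitely many jumps of unit size. For $a>0$, the $k$th run of the set $\{x\in(0,1]:\sin(\exp(x^{-a}))>0\}$ has length of order $k^{-1}(\log k)^{-1-1/a}$. Its indicator is therefore admissible exactly when $a<1$.

In the other direction, fix any $s>0$ and let
\[
r(x)=x+s\,x^2\sin(\exp(x^{-3})),\qquad r(0)=0.
\]
This reward is differentiable at every point and lies within $s$ of the linear reward. For small $z$, the sine takes both values $\pm1$ within distance $\exp(-z^{-3})$ on each side of $z$. Hence $\ell(t,z)\leq2\exp(-z^{-3})$ whenever $|t-z|<sz^2/2$. By \eqref{eq:ell}, for some $z_0>0$,
\[
H(r)\geq\int_0^{z_0}sz^2(z^{-3}-1)\,dz=\infty.
\]
So some stochastically monotone chain that is contractive on average has no bounded solution for this reward, and in particular no monotone or continuous one.

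Two limits of these results should be noted. The lower bound uses \eqref{eq:poisson} at every state, and it does not exclude unbounded solutions or solutions that hold only $\pi$-almost everywhere. Also, \eqref{eq:main} determines only the leading term of the worst-case bias; we have not determined whether the factor $1-\varepsilon$ can be removed.

\end{document}
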